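\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Mask}{\mathsf{Mask}}
\newcommand{\Peel}{\mathsf{Peel}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Differentially Private Convex Distributed Learning without Oblivious Transfer: A Trade-off between Accuracy and Security Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $n$ nodes train a convex model and protect their messages only by local noise, they lose a factor $\sqrt n$ in accuracy against a trusted curator. Oblivious transfer (OT) removes this loss. We ask whether OT is needed when the network grows with the security parameter, and find that the answer depends on the security level. Consider a protocol of size $s$ that is private against circuits of size $s^\Lambda$ and against coalitions of all but $h$ nodes. If infinitely-often OT does not exist, the protocol loses a factor $\min\{(n/h)^{1/2-\alpha},\Lambda^{\Omega(1)}\}$, up to a logarithm, for every $\alpha>0$. Conversely, for every $\alpha>0$ there is an oracle relative to which infinitely-often OT does not exist, and yet convex Lipschitz problems can be learned with a loss of only $O(\Lambda^\alpha)$ against $n-1$ colluding nodes. Thus, with subexponential security, coming within $n^{o(1)}$ of the centralized error implies infinitely-often OT, while no relativizing proof derives OT from coming within $n^{0.001}$ of it.
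\end{abstract}

\section{Introduction}

In distributed learning, $n$ nodes with $m$ records each fit a common model in $\mathbb R^d$ by exchanging iterates. The iterates depend on the records, so they are usually perturbed to obtain $(\epsilon,\delta)$-differential privacy. The benchmark is a trusted curator, whose excess empirical risk for convex Lipschitz losses is
\[
\mathcal E_0=\frac{\sqrt d}{\epsilon nm},
\]
up to logarithmic factors \cite{BST}.

Huang and Gong \cite{HG} give a private ADMM with several noisy local updates per round, and compare its error with this benchmark. For the averaged objective, their bound tends to $\tilde O(n\mathcal E_0)$. Later algorithms reach $\tilde O(\sqrt n\,\mathcal E_0)$ \cite{LR,Gao}. Against unbounded adversaries, the factor $\sqrt n$ is unavoidable even for sums \cite{BNO,CSS}. Secure aggregation \cite{Bon} lowers it to $\sqrt{n/h}$ when $h$ nodes are honest, which does not help a node that trusts nobody. Oblivious transfer (OT) removes it, since the nodes can then emulate the curator \cite{GMW,ODO}. But OT is complete for secure computation, and one would like to know whether private learning needs that much.

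Published results on the necessity of OT concern two parties computing XOR or an inner product \cite{GKMPS,HMSS,HMSTY}. Haitner et al.\ \cite{HMSTY} ask for a characterization that covers other tasks. Sums and convex learning are different in kind. Two parties can solve them with nearly centralized error and no cryptography, so merging the nodes into two parties proves nothing.

In this paper, we show that the relevant quantity is the \emph{security exponent} $\Lambda$: a protocol of size $s$ has exponent $\Lambda$ if it resists circuits of size $s^\Lambda$. Our contributions are as follows.
\begin{enumerate}
\item We prove that, unless infinitely-often OT exists, every private protocol has excess risk $\Omega(\min\{(n/h)^{1/2-\alpha},\Lambda^{\Omega(1)}\}\,\mathcal E_0)$. The number of nodes, the dimension and the number of rounds may all grow with $s$.
\item We give an algorithm with excess risk $O(\Lambda^\alpha\sqrt{\ln(1/\delta)}\,\mathcal E_0)$ against $n-1$ colluding nodes, relative to an oracle that admits no infinitely-often OT. So the polynomial dependence on $\Lambda$ is the best that a relativizing proof can give.
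\item We obtain matching thresholds for the accuracy that forces OT. In particular, beating the information-theoretic error by a factor $n^{0.499}$ does not imply OT by any relativizing argument.
\end{enumerate}

Section~\ref{sec:prob} states the problem. Section~\ref{sec:alg} presents the oracle, the algorithm and its privacy analysis. Section~\ref{sec:util} gives the main results. Sections~\ref{sec:rel} and~\ref{sec:conc} review related work and conclude. The two long proofs are in the Appendix.

\section{Problem Statement}\label{sec:prob}

\subsection{Problem Setting}

The nodes $1,\dots,n$ form a connected graph, so they can broadcast by relaying. Node $i$ holds records $z_{i,1},\dots,z_{i,m}$. The goal is to minimize
\[
F(w)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m\ell(w,z_{i,j})
\]
over a closed convex subset $\mathcal W$ of the unit ball of $\mathbb R^d$. The loss $\ell$, which includes any regularizer, is convex and $1$-Lipschitz in $w$. The output $\hat w\in\mathcal W$ is computed from the transcript. The excess risk is the maximum of $\E F(\hat w)-\min_{\mathcal W}F$ over datasets.

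Protocols and adversaries are randomized circuits. The \emph{size} $s\ge2$ of a protocol bounds the total size of its circuits. For a learning protocol we take $s\ge nmd$. Throughout, $0<\epsilon\le1$ and $\delta\le1/2$.

\subsection{Privacy Concern}

All nodes follow the protocol, but the dishonest ones pool what they see. Their \emph{view} consists of their records, their coins and the whole transcript. We use a concrete form of computational differential privacy \cite{MPRV}.

\begin{definition}[Privacy]
A protocol is $(\epsilon,\delta,h,T)$-private if, for every set of at least $h$ honest nodes, all datasets $\mathcal D,\mathcal D'$ that differ in one record of an honest node, and every circuit $C$ of size at most $T$,
\[
\Pr[C(\mathrm{view}(\mathcal D))=1]\le e^\epsilon\Pr[C(\mathrm{view}(\mathcal D'))=1]+\delta .
\]
\end{definition}

\subsection{Oblivious Transfer}

In OT, a receiver learns one of a sender's two bits and nothing about the other, and the sender does not learn which one was chosen. By \emph{io-OT} we mean a polynomial-size semi-honest OT whose error, and whose insecurity against each polynomial-size adversary, are negligible along one infinite set of security parameters.

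\begin{definition}[Weak OT]
Let a protocol without inputs give the sender bits $(o_0,o_1)$ and the receiver bits $(\chi,o)$. It is a weak OT against size $T$ if $\Pr[o\ne o_\chi]\le0.01$, and no circuit of size $T$ guesses $\chi$ from the sender's view, or $o_{1-\chi}$ from the receiver's view, with probability above $0.51$.
\end{definition}

We use Wullschleger's amplification theorem \cite{Wul}. Suppose such a protocol has error at most $e$, and the two prediction advantages (twice the success probability minus one) are at most $p$ and $q$, even given $o\oplus o_\chi$. If $p+q+2e\le0.24$, the protocol yields semi-honest OT by a black-box reduction at the same security parameter. A weak OT has $e\le0.01$ and $p,q\le0.04$, since revealing $o\oplus o_\chi$ raises a success probability by at most $0.01$.

\begin{lemma}[Polynomial Attacks]\label{lem:attack}
If io-OT does not exist, there is a constant $A$ such that no protocol of size $s$ is a weak OT against size $s^A$.
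\end{lemma}
\begin{proof}
Otherwise, for each integer $A$ there is a counterexample of some size $s_A$. Use it at security parameter $\kappa_A=s_A^{\lceil\sqrt A\rceil}$, which tends to infinity. It has size at most $\kappa_A$ and resists size $\kappa_A^{\sqrt A/2}$. Amplification gives io-OT.
\end{proof}

\section{Private Distributed Learning with Layered Noise}\label{sec:alg}

\subsection{Main Idea}

The nodes mask their gradients with values that sum to a small noise. This noise has layers whose variances halve from one layer to the next. Anyone can remove a layer by exhaustive search, and each layer costs polynomially more than the one before. After $O(\log\Lambda)$ layers the cost exceeds the adversary's budget, so the last layer provides privacy.

Two parties cannot turn this noise into OT. Whatever their running time, a polynomially stronger attacker removes one more layer than they can. That layer has the same law as all the deeper layers together. Each party can therefore regard the noise as having two halves and regard one half as its own. Noise with this structure can be produced without cryptography. This last observation is due to Damg{\aa}rd, Kilian and Salvail \cite{DKS}, who made it for unfair noisy channels.

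\subsection{Our Approach}

Fix an integer $a\ge2$. A \emph{session} is a string $\sigma=(\mathrm{tag},q,\nu,J,y_1,\dots,y_n)$. Here $q$ is a power of two, $\nu$ is an oracle-free circuit that samples from $\mathbb Z_q$, $1\le 2^J\le|\sigma|$, and $y_1,\dots,y_n\in\{0,1\}^{3k}$ for some $k\ge2$. Each session has an independent random \emph{cell}, which contains:
\begin{itemize}
\item independent \emph{layers} $N_{\sigma,1},\dots,N_{\sigma,J+1}$, where layer $j\le J$ is a sum of $2^{J-j}$ independent samples of $\nu$ and layer $J+1$ is one sample;
\item independent uniform \emph{passwords} $\pi_{\sigma,j}\in\{1,\dots,k^{a^j}\}$, one for each layer;
\item \emph{masks} $\mu_{\sigma,1},\dots,\mu_{\sigma,n}\in\mathbb Z_q$, uniform subject to $\sum_i\mu_{\sigma,i}=\sum_jN_{\sigma,j}$.
\end{itemize}
The oracle $\mathcal O_a$ decides a PSPACE-complete language and answers four other kinds of queries.
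\begin{itemize}
\item $\Gen$ is a random function that maps $k$-bit \emph{secret keys} to $3k$-bit \emph{public keys}, for each $k\ge 2$.
\item $\Test(y)$ tells whether $y$ is in the image of $\Gen$.
\item $\Mask(\sigma,i,x)$ returns $\mu_{\sigma,i}$ if $\Gen(x)=y_i$.
\item $\Peel(\sigma,j,\pi)$ returns $N_{\sigma,j}$ if $\pi=\pi_{\sigma,j}$.
\end{itemize}
The last two return $\bot$ if their condition fails or if some key of $\sigma$ is outside the image of $\Gen$.

Call a problem \emph{admissible} for $(\kappa,\Lambda)$ if $n,m,d,1/\epsilon\le\kappa$, $1\le\Lambda\le\sqrt\kappa$ and $\delta\ge\kappa^{-\Lambda}$, and if circuits of size $\kappa$ compute subgradients and projections to precision $\kappa^{-10}$. Set
\[
t=(nm)^2,\qquad \Gamma=\kappa^3,\qquad \varsigma=\Gamma\sqrt{32t\ln(4/\delta)}/\epsilon .
\]
Let $\nu$ be a symmetric bounded sampler with variance $O(\varsigma^2)$, within total variation distance $\delta/(100td)$ of $\mathcal N(0,\varsigma^2)$ rounded to the nearest integer. Take $q$ large enough to prevent overflow. Let $J\ge0$ be minimal with $a^{J+1}\ge3C_1\Lambda$, where $C_1$ is an absolute constant fixed below. We write $[v]$ for $v$ clipped to norm $\Gamma$ and then rounded toward zero in each coordinate.

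\begin{algorithm}
\caption{Private Distributed Learning with Layered Noise}\label{alg}
\begin{algorithmic}[1]
\STATE Each node $i$ draws $x_i\in\{0,1\}^\kappa$ and broadcasts $y_i=\Gen(x_i)$. Fix $w^0\in\mathcal W$.
\FOR{$r=1,\dots,t$}
\STATE Node $i$ computes $v_i=\sum_j[\Gamma\nabla\ell(w^{r-1},z_{i,j})]\in\mathbb Z^d$.
\STATE For each coordinate $e$, node $i$ broadcasts $v_{i,e}+\Mask(\sigma,i,x_i)\bmod q$, where $\sigma=((r,e),q,\nu,J,y_1,\dots,y_n)$.
\STATE Let $u\in(-q/2,q/2]^d$ be the sum of these messages modulo $q$.
\STATE Set $w^r=\mathrm{Proj}_{\mathcal W}\big(w^{r-1}-\eta u/(\Gamma nm)\big)$, with step size $\eta$.
\ENDFOR
\STATE Output $\hat w=\frac1t\sum_{r=0}^{t-1}w^r$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Analysis}

A circuit may be chosen after the oracle is fixed. We handle this with a simple form of presampling \cite{Unruh,CDGS}. A \emph{probe} reveals one value of $\Gen$, or the first preimage of one public key (or that there is none), or one cell. A query of length $L$ can be answered with at most $L$ probes. A \emph{restriction} is an outcome of finitely many probes.

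Given a restriction, the unrevealed cells and values of $\Gen$ are independent. The cells keep their law. Each value $\Gen(x)$ is uniform on a set that omits only probed public keys. In each application below, we allow probes only on strings of the lengths that the experiment can produce.

\begin{lemma}[Presampling]\label{lem:pre}
Let $\mathcal B$ be a set of oracles with probability at least $2^{-b}$ given a restriction $\rho_0$. Let $P\ge1$ and $0<\zeta\le1$. Some extension $\rho$ of $\rho_0$ by at most $Pb/\zeta$ probes has the following property. For every algorithm making at most $P$ probes, the acceptance probabilities given $\rho$ and given $\rho\wedge\mathcal B$ differ by at most $\zeta$.
\end{lemma}
\begin{proof}
While some extension by $P$ probes multiplies the conditional probability of $\mathcal B$ by more than $1+\zeta$, adopt it. This happens at most $b/\zeta$ times. Afterwards, by Bayes' rule, conditioning on $\mathcal B$ multiplies the probability of each execution of the algorithm by at most $1+\zeta$. Apply this to acceptance and to rejection.
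\end{proof}

\begin{theorem}[Privacy Guarantee]\label{thm:priv}
For almost every $\mathcal O_a$ and all large $\kappa$, Algorithm~\ref{alg} is $(\epsilon,\delta,1,\kappa^\Lambda)$-private on every problem admissible for $(\kappa,\Lambda)$.
\end{theorem}
\begin{proof}
It suffices to consider a single honest node $i$ and integer $\Lambda$, after rounding $\Lambda$ up and enlarging $C_1$. Choose $C_1$ so that $T=\kappa^{C_1\Lambda}$ bounds $1/\delta$ and the total size of the protocol, two neighbouring datasets and a distinguisher. There are at most $2^{T^2}$ such tuples. Fix one, and let $\mathcal B$ be the set of oracles for which it violates privacy. By a union bound and the Borel--Cantelli lemma, it suffices to show that $\Pr[\mathcal B]<2^{-T^3}$.

Suppose not. Lemma~\ref{lem:pre} with $\zeta=\delta/100$ gives a restriction $\rho$ of at most $T^7$ probes. Condition on $\rho$ alone. On the unrevealed $\kappa$-bit keys, $\Gen$ is within distance $T^72^{-2\kappa}$ of a uniform function. The law and the image of a uniform function are unchanged when these keys are permuted. Hence, except with probability $T^{O(1)}2^{-\kappa}$, no session of the protocol is revealed by $\rho$, and the adversary queries no preimage of $y_i$. The adversary finds the last password of a session of the protocol with probability at most $T/\kappa^{a^{J+1}}\le T^{-2}$. For large $\kappa$, these events have total probability at most $\delta/100$.

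Up to these events, the adversary's view and oracle answers can be simulated from the values $v_{i,e}+N_{\sigma,J+1}$. The simulator draws $\Gen$, the other layers, the passwords and the other $n-1$ masks itself. The constraint on the masks then determines the messages of node $i$.

The vector $v_i$ has sensitivity $2\Gamma$. With rounded Gaussian noise, its $t$ adaptive releases are $\frac{\epsilon^2}{16\ln(4/\delta)}$-zCDP, and hence $(\epsilon,\delta/4)$-differentially private \cite{BS}. The sampler, the excluded events and the conditioning on $\mathcal B$ each change an acceptance probability by at most $\delta/100$. So, averaged over $\rho\wedge\mathcal B$, the privacy inequality holds with additive term $\delta/4+3(1+e)\delta/100<\delta$. This contradicts the definition of $\mathcal B$.
\end{proof}

\section{Utility Analysis}\label{sec:util}

\subsection{Main Results}

\begin{theorem}[Lower Bound without OT]\label{thm:lower}
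Suppose that io-OT does not exist. For every $\alpha\in(0,1/2)$ there are constants $c>0$ and $\Lambda_0$ such that the following holds. Let $1\le h\le n$, $m\ge d/\epsilon$, $\delta\le\epsilon/(5n)$ and $\Lambda\ge\Lambda_0$. There is a convex $1$-Lipschitz loss on the unit ball for which every $(\epsilon,\delta,h,s^\Lambda)$-private protocol of size $s$ has excess risk at least
\[
c\,\min\big\{(n/h)^{1/2-\alpha},\ \Lambda^{c}\big\}\cdot\frac{\sqrt d}{\epsilon nm}.
\]
This statement also holds relative to every oracle.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}[Upper Bound without OT]\label{thm:upper}
For every $\alpha>0$ there is an oracle relative to which both of the following hold.
\begin{enumerate}
\item There is no io-OT.
\item For all large $\kappa$ and every problem admissible for $(\kappa,\Lambda)$, Algorithm~\ref{alg} has size $\kappa^{O(1)}$, is $(\epsilon,\delta,1,\kappa^\Lambda)$-private, and has excess risk
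\[
O\Big(\Lambda^\alpha\cdot\frac{\sqrt{d\ln(1/\delta)}}{\epsilon nm}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take $a\ge2^{1/(2\alpha)}$. Appendix~\ref{app:noot} proves the first claim for almost every $\mathcal O_a$, and Theorem~\ref{thm:priv} gives privacy.

The noise in each coordinate of $u$ is a sum of $2^J$ samples of $\nu$. So $u/(\Gamma nm)$ estimates a subgradient with bias $O(\sqrt d/\Gamma)$ and second moment at most $V^2=O(1+2^Jd\varsigma^2/(\Gamma nm)^2)$. With $\eta=1/(V\sqrt t)$, the standard analysis of projected subgradient descent bounds the excess risk, averaged over the oracle, by
\[
O\big(V/\sqrt t+\sqrt d/\Gamma\big)=O\big(2^{J/2}\sqrt{\ln(1/\delta)}\,\mathcal E_0\big).
\]
The finite precision contributes lower-order terms. Since $a^J<3C_1\Lambda$, we have $2^{J/2}=O(\Lambda^\alpha)$.

The same bound holds given any restriction of $\kappa^{O(1)}$ probes, because the protocol meets a revealed session with exponentially small probability. Apply Lemma~\ref{lem:pre} with $\zeta=\mathcal E_0$ (capped at $1$) to the experiment that accepts with probability $(F(\hat w)-\min F)/2$. It shows that the oracles whose risk exceeds this bound by more than $3\mathcal E_0$ have probability below $2^{-\kappa^{C}}$, for any constant $C$ and large $\kappa$. There are $2^{\kappa^{O(1)}}$ choices of circuits and datasets, and these determine $F-\min F$ up to $O(\kappa^{-10})$. A union bound and Borel--Cantelli give the bound for almost every fixed oracle.
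\end{proof}

\begin{corollary}[Threshold]
Let $h=1$, $n=\kappa$, $d/\epsilon\le m\le\kappa$ and $\delta=\kappa^{-3}$. Consider polynomial-size protocols that are private against size $2^{\kappa^{\Omega(1)}}$. If such protocols achieve excess risk $n^{o(1)}\mathcal E_0$ for all efficiently computable convex Lipschitz losses, then io-OT exists. For each $\alpha>0$, no relativizing proof derives io-OT from achieving $O(n^\alpha\mathcal E_0)$ on all admissible problems.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:lower} with $\Lambda=\kappa^{\Omega(1)}$, and Theorem~\ref{thm:upper} with $\Lambda=\sqrt\kappa$.
\end{proof}

\subsection{Discussion}

With sufficiently strong OT, a higher security level costs only computation. Theorem~\ref{thm:lower} says that without OT it must also cost accuracy, until the loss nearly reaches the secure aggregation rate $\sqrt{n/h}$. The theorem allows any number of rounds and any local updates, including those of \cite{HG}.

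The two theorems describe the same mechanism. In the lower bound, each polynomial increase in the attacker's size removes a constant fraction of its remaining uncertainty. In the oracle, this is all that the attacker gains. In both cases, $\Theta(\log\Lambda)$ such increases fit in the attacker's budget.

The results have limits. The OT we obtain is non-uniform and infinitely often secure. The lower bound lacks the factor $\sqrt{\ln(1/\delta)}$, and its exponent $c$ depends on how quickly OT candidates can be broken. Theorem~\ref{thm:upper} shows that no universal exponent can be proved by relativizing methods. That theorem is a barrier to proofs, and does not supply a deployable protocol.

\section{Related Work}\label{sec:rel}

\subsection{Differentially Private Distributed Learning}
Bassily et al.\ \cite{BST} determine the centralized rate. Huang and Gong \cite{HG} study multi-step private ADMM on a graph. Lowy and Razaviyayn \cite{LR} and Gao et al.\ \cite{Gao} study optimal rates when each node's messages are statistically private. Dwork et al.\ \cite{ODO} propose generating the curator's noise by secure computation.

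\subsection{Assumptions behind Computational Privacy}
Goyal et al.\ \cite{GKMPS} derive OT from optimally accurate private XOR. Haitner et al.\ \cite{HNOSS} derive infinitely-often key agreement from nontrivial accuracy, and \cite{HMSS} strengthen this to OT. For inner products of length $n$, error $o(\sqrt n)$ implies key agreement \cite{HMST} and error $O(n^{1/6})$ implies OT \cite{HMSTY}.

Our calibrated predictors are a circuit version of the forecasters of \cite{HNOSS}. These have only constant precision, and our recursion on phases (Lemma~\ref{lem:split}) is what lets us use them on growing networks. Lemma~\ref{lem:belief} runs one real and one emulated key agreement, following an idea that Cascudo et al.\ \cite{CDLR} use for elastic channels.

\subsection{Oracle Separations}
Appendix~\ref{app:noot} builds on the heavy-query learner of Impagliazzo and Rudich \cite{IR} and Barak and Mahmoody \cite{BM}. The test for public keys comes from separations between encryption and OT \cite{GKMRV,MMP}. Earlier separations for private protocols show that random oracles or key agreement do not suffice to build them \cite{HOZ,KMS}. Ours goes in the other direction: an accurate private protocol does not suffice to build OT.

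\section{Conclusion}\label{sec:conc}

Without OT, private convex learning on a large network must lose a power of its security exponent in accuracy, and relative to a suitable oracle an arbitrarily small power suffices. It remains open whether a non-relativizing argument derives OT from every polynomial improvement over the $\sqrt n$ loss.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:upper}: There Is No OT}\label{app:noot}

We find $A=A(a)$ with the following property. For large $s$ and every protocol of size $s$, the set $\mathcal B$ of oracles that make it a weak OT against size $s^A$ has probability below $2^{-s^3}$. There are at most $2^{s^2}$ such protocols, so Borel--Cantelli then rules out io-OT.

Call the sender Alice and the receiver Bob. We may assume that they follow a fixed schedule of messages and of $Q$ non-PSPACE queries, where $s\le Q\le s^{O(1)}$. Before querying a session, a party tests all its public keys and evaluates $\Gen$ on the secret key to be submitted, if any. The party skips the query if a check fails.

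The \emph{items} are the secret keys, the public keys and the sessions. A query $\Gen(x)$ \emph{touches} $x$ and $\Gen(x)$, and afterwards the party \emph{holds} $\Gen(x)$. A test touches its public key, and a session query touches its session. At most $L=2Q$ items are touched. Put
\[
\zeta=10^{-3},\qquad \tau=\frac{\zeta}{3QL},\qquad M=\frac{L}{\tau\zeta},\qquad \Theta=\frac Q\zeta .
\]

\paragraph{Step 1: fixing a restriction.}
Suppose $\Pr[\mathcal B]\ge2^{-s^3}$. The experiments below make at most $P=\mathrm{poly}(s,M,\Theta^a)$ probes, whatever the restriction. Let $P'=Ps^3/\zeta$, and let $k_0$ be minimal with $2^{k_0}\ge P'+(Q+M+1)/\zeta$. Fix $\Gen$ on all keys of length at most $k_0$ without lowering the probability of $\mathcal B$. Then apply Lemma~\ref{lem:pre}. The resulting restriction $\rho$ has polynomial description length, and the attackers receive it as advice. Until the last step, we condition on $\rho$ only.

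For a session $\sigma$, let $j^*$ be the first $j\ge1$ with $k^{a^j}\ge\Theta$. If $j^*\le J$, call the layers before $j^*$ \emph{shallow}, let $N_\sigma$ be layer $j^*$, and let $R_\sigma$ be the sum of the later layers. Otherwise call all layers shallow and put $N_\sigma=R_\sigma=0$. Let $S_\sigma$ be the sum of the shallow layers. In both cases,
\begin{equation}\label{eq:cell}
\sum_i\mu_{\sigma,i}=S_\sigma+N_\sigma+R_\sigma .
\end{equation}
If $\rho$ does not reveal the cell, then $N_\sigma$ and $R_\sigma$ are independent and identically distributed. The shallow layers and $N_\sigma$ can be found with $O(\Theta^a)$ queries.

\paragraph{Step 2: an ideal execution.}
We run the protocol alongside a public \emph{record} $W$. It contains the time, the transcript and information about \emph{published} items. Initially, the secret keys revealed by $\rho$ are published.
\begin{itemize}
\item Publishing a secret key $x$ records $\Gen(x)$. This public key becomes \emph{open}, and counts as published.
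\item Publishing any other public key records its \emph{label}, the set of parties that hold it at that time.
\item A session $\sigma$ is published only after all its keys. Let $I_\sigma$ index those of its keys that, at that time, are not open and have label $\{\text{Alice}\}$. We record the shallow layers, their passwords, and
\[
K_\sigma=\sum_{i\in I_\sigma}\mu_{\sigma,i}-N_\sigma .
\]
We also record $\mu_{\sigma,i}$ for each key $y_i$ that is open or later becomes open.
\end{itemize}
Two kinds of answers are changed in the ideal execution. A party's test of $y$ returns $1$ exactly when that party holds $y$, or $y$ is open, or $y$ has a nonempty label. A query to a layer that is not shallow returns $\bot$.

The current state is \emph{good} if two conditions hold:
\begin{itemize}
\item[(G1)] no unpublished item has been touched by both parties;
\item[(G2)] for each published key that is not open, the set of its holders equals its label and has at most one member.
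\end{itemize}
An unpublished item is \emph{heavy} if, given $W$ and a good state, it has been touched with probability at least $\tau$. If that condition has probability zero, nothing is heavy. Before each query, and at the end, we publish heavy items one at a time until none remains. We choose them in a fixed order that puts keys before sessions. This terminates, since only finitely many items can ever be touched.

A party that touches a session has touched all its keys, so the keys are indeed published first. Moreover, every key of a published session is open or has a label with exactly one member. For the session was heavy, so it was touched in some good execution with the same record. By (G2), in that execution a non-open key with an empty label could not have passed a test.

\paragraph{Step 3: the views are nearly independent.}
We claim that when nothing is heavy, the law of the two views, given $W$ and a good state, is within total variation distance $2L\tau$ of the product of its marginals.

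Draw two independent executions from this conditional law. Let their views be $(U,V)$ and $(U',V')$, with Alice's listed first. Let $T_A,T_B,T_A',T_B'$ be the sets of unpublished items touched. Let $E$ be the event $T_A\cap T_B'=T_A'\cap T_B=\emptyset$. Since nothing is heavy, $\Pr[E]\ge1-2L\tau$. On $E$, condition (G1) shows that $T_A\cup T_A'$ and $T_B\cup T_B'$ are disjoint. Exchange the following between the two executions:
\begin{itemize}
\item Bob's coins;
\item the values of $\Gen$ on the secret keys in $T_B\cup T_B'$, and the cells of the sessions in that set;
\item for each published session, $R_\sigma$ and the masks $\mu_{\sigma,i}$ with $i\notin I_\sigma$.
\end{itemize}
The last exchange preserves \eqref{eq:cell}, because $\sum_{i\notin I_\sigma}\mu_{\sigma,i}-R_\sigma=S_\sigma-K_\sigma$ is determined by $W$. By independence, the exchange preserves the probability of the pair of outcomes.

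The new executions have views $(U,V')$ and $(U',V)$, and both have record $W$. We check this for the first one by induction on time. By (G2), in a published session Alice has read only masks that are in $I_\sigma$ or recorded, and Bob only masks that are outside $I_\sigma$ or recorded. So every value that Alice reads is as in $U$, and every value that Bob reads is as in $V'$. A test depends only on the party's own view and the record. Each message, and each party's membership in a label, is determined by one view and therefore agrees with $W$. Finally, $K_\sigma$ is unchanged, and the other recorded values were equal in the two executions.

The new states are good: (G1) follows from $E$, and (G2) constrains each view separately. So the exchange is a measure-preserving involution of $E$. On $E$, the pair $(U,V)$ therefore has the same law as $(U,V')$. This proves the claim.

\paragraph{Step 4: failures are rare.}
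Each of the following four events has probability at most $\zeta$.

(a) In a good state, a party queries an unpublished item that the other party has touched. By Step 3, this has probability at most $\tau+2L\tau$ for each of the $Q$ queries.

(b) More than $M$ publications are made in good states. Each such publication concerns a touched item with conditional probability at least $\tau$, and at most $L$ items are touched. So their expected number is at most $L/\tau$, and Markov's inequality applies.

(c) A public key arises in a test, a $\Gen$ answer or one of the first $M+1$ publications, while it has a preimage that is neither queried nor published. This is impossible for key length $k\le k_0$. The ideal execution reads $\Gen$ only pointwise. So for $k>k_0$, each occasion has probability at most $2^k/(2^{3k}-P')\le2^{-k_0}$.

(d) A party guesses the password of a layer that is not shallow. For the cells revealed by $\rho$, we modify the ideal execution to answer all such queries truthfully and exclude them from this event. Those cells are constants, so Step 3 is unaffected. All other such passwords are independent of the ideal execution, which gives the bound $Q/\Theta$.

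If none of these events occurs, the state is always good. Publications preserve goodness, and so do tests and session queries in the absence of (a). Consider a query $\Gen(x)$ where $x$ is unpublished and new to the party. Without (a), nobody has queried $x$ before. Without (c), its image is open or has never arisen before. So this query also preserves goodness.

All ideal answers are then truthful. In particular, suppose a tested key is in the image of $\Gen$, is not open, and is not held by the tester. Without (c), the other party holds it. Without (a), it is published. By (G2), its label is nonempty. Thus the ideal and real executions agree.

\paragraph{Step 5: each party can produce the record.}
Alice replays the publications from her view, and gives up after $M$ of them. The heavy items are determined by sums over lazily sampled executions of polynomial length, so she can find them in polynomial space. To publish a secret key, she queries it. To label a public key, she tests it. If it is valid, she assigns it to herself if she held it at that time, and to Bob otherwise. For a session, she searches for the shallow layers and $N_\sigma$, and obtains the required masks from her own and the published secret keys. If none of (a)--(d) occurs, she recovers $W$.

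Bob cannot compute $K_\sigma$. For cells not revealed by $\rho$, he uses instead
\[
K_\sigma'=S_\sigma+N_\sigma-\sum_{i\notin I_\sigma}\mu_{\sigma,i}=\sum_{i\in I_\sigma}\mu_{\sigma,i}-R_\sigma .
\]
He can compute this, because every key outside $I_\sigma$ is open or held by him. For revealed cells he computes $K_\sigma$ from the advice. Exchanging $N_\sigma$ with $R_\sigma$ in all unrevealed cells preserves the measure and the masks, and turns $K_\sigma$ into $K_\sigma'$. Hence the ideal execution that uses $K'_\sigma$ has the same joint law of views and record, and the same failure bounds. Bob recovers its record unless it fails.

\paragraph{Step 6: the attack.}
Alice outputs the most likely value of $\chi$ given her record and a good state. Bob computes the most likely values of $o_0$ and $o_1$ given his record and a good state, and outputs the one for $o_{1-\chi}$. Both attacks have size $s^A$, where $A$ depends only on $a$.

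Consider the law in which $W$ is drawn conditionally on a good final state, and the two views are then drawn independently from their conditional marginals. Let $e_\chi,e_0,e_1\le1/2$ be the conditional errors of the three guesses, and put $e=\max(e_0,e_1)$. By independence,
\[
\Pr[o\ne o_\chi\mid W]\ge e_\chi e\ge\frac{e_\chi+e}2-\frac14 .
\]
By Steps 3--5 and Lemma~\ref{lem:pre}, the error of the protocol and of each attack under this law is within $10\zeta$ of its real value averaged over $\rho\wedge\mathcal B$. The definition of $\mathcal B$ then gives $\E e_\chi\ge0.48$, $\E e\ge0.48$ and $\Pr[o\ne o_\chi]\le0.02$. But the display gives $\Pr[o\ne o_\chi]\ge0.23$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Assume that io-OT does not exist. Constants may depend on the exponent $A$ of Lemma~\ref{lem:attack}. Replacing $s$ by a constant power, we may assume that $s$ exceeds any given constant. Circuits output dyadic approximations, with constant precision fine enough to be absorbed in the stated slack. Every step uses circuits only as subroutines, so the proof relativizes.

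A circuit $p(Z)$ is \emph{$\eta$-calibrated for $X$ against size $T$} if $|\E[\phi(Z)(X-p(Z))]|\le\eta$ for every circuit $\phi$ of size $T$ with $|\phi|\le1$.

\begin{lemma}[Calibration]\label{lem:cal}
For all $K$, $\eta>0$ and $B\ge1$ there is $C$ with the following property. Let $(X_j,Z_j)$, $j\le K$, be random pairs, with $X_j$ in $[0,1]$ or in the complex unit disk. For every $s\ge2$, there are $s'\in[s,s^C]$ and circuits $p_j(Z_j)$ of size $s'$, with values in the same set as $X_j$, that are $\eta$-calibrated against size $(s')^B$.
\end{lemma}
\begin{proof}
Let $v_i\in[0,K]$ be the sum over $j$ of the least mean squared errors at size $s_i=s^{(3B)^i}$. Some $i\le2K/\eta^2$ has $v_i-v_{i+1}\le\eta^2/2$. Take the optimal circuits of size $s'=s_i$. Suppose that $\phi$ violates calibration. Multiply it by a unit scalar so that the expectation is real and exceeds $\eta$. Then $p_j+\eta\bar\phi$ lowers the error by more than $\eta^2$. After projection and rounding, the gain still exceeds $\eta^2/2$ and the size is at most $s_{i+1}$. This is a contradiction.
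\end{proof}

The next lemma says that, without OT, each party can compute what the other believes about it.

\begin{lemma}[Beliefs Are Shared]\label{lem:belief}
For every $\gamma\in(0,1)$ there are $\eta>0$ and $B$ with the following property. Take a two-party protocol with views $U$ and $V$, an event $E$ of probability at least $1/s$ decided from the transcript, and functions $X(U),p(V)\in[0,1]$. Let all of these have size at most $s$, and take all expectations given $E$. If $p$ is $\eta$-calibrated for $X$ against size $s^B$, then some circuit $p'(U)$ of size $s^B$ has $\E(p-p')^2\le\gamma$.
\end{lemma}
\begin{proof}
We choose a large constant $N$, then a small $\eta\le\gamma/8$, then $B_0$, and finally $B$. By Lemma~\ref{lem:cal}, take $p'(U)\in[0,1]$ of polynomial size $s'\ge s$, $\eta$-calibrated for $p$ against size $(s')^{B_0}$. Suppose that $\E(p-p')^2>\gamma$. We construct a weak OT that contradicts Lemma~\ref{lem:attack}.

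\emph{An entropy gap.} Put $q=\frac14+\frac p2$, $q'=\frac14+\frac{p'}2$ and $\beta=\gamma/40$. On $[\frac14,\frac34]$, the binary entropy in nats satisfies $\Ent''\le-4$ and $|\Ent'|\le\ln3$. Write $H=\E\Ent(q)$. Taylor's formula at $q'$ and the calibration of $p'$ give
\[
\E\Ent(q')-H\ge2\E(q-q')^2-2\eta\ge10\beta .
\]

For $N$ independent executions, let $Q$ and $Q'$ be the product laws on $\{0,1\}^N$ whose biases are the values of $q$ and $q'$. For large $N$, a sample $y\sim Q$ has $Q(y)\ge e^{-N(H+\beta)}$ with probability at least $1/2$. This range is covered by $100N$ intervals of ratio $1.01$. So there is a fixed $\theta\ge e^{-N(H+\beta)}/2$ for which
\[
\mathcal T=\{y:\theta<Q(y)\le1.01\theta\}\quad\text{satisfies}\quad\E Q(\mathcal T)\ge\omega:=\frac1{200N}.
\]
Let $M$ be a power of two between $e^{N(H+3\beta)}$ and $2e^{N(H+3\beta)}$. Put $\psi=\theta\omega^2/M$, so that $\psi\ge\omega^2e^{-2N}/4$.

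\emph{The protocol.} The receiver has the views $U$, and the sender has the views $V$. In one trial they run $N$ executions, and discard the trial unless $E$ holds in all of them. Probabilities below are conditional on not discarding.
\begin{enumerate}
\item The receiver draws $Y\in\{0,1\}^N$ with biases $\frac14+\frac X2$, a uniform bit $\chi$, and a random function $\Phi:\{0,1\}^N\to\{1,\dots,M\}$. It sets $u_\chi=\Phi(Y)$, draws $u_{1-\chi}$ uniformly, and sends $(\Phi,u_0,u_1)$.
\item The sender draws $y_0,y_1\sim Q$ independently. It accepts if $y_b\in\mathcal T$ and $\Phi(y_b)=u_b$ for both $b$.
\item On acceptance, the sender sends uniform $r_0,r_1\in\{0,1\}^N$. The outputs are $o_b=\langle r_b,y_b\rangle$ and $o=\langle r_\chi,Y\rangle$, modulo $2$.
\end{enumerate}

\emph{Correctness.} The probability of accepting with $y_\chi\ne Y$ is at most $M^{-2}$. Relative to $\psi$, this is at most $2e^{-2\beta N}/\omega^2$.

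\emph{Privacy of the receiver.} Replace $Y$ by an independent sample of $Q$. By the calibration of $p$ and a hybrid argument, this changes the probability of any test of the sender's view, $\chi$ and $Y$ by at most $N\eta$. After the replacement, fix an accepting view of the sender. The probability of this view together with $\chi=b$ and $Y=y_b$ is proportional to $Q(y_b)$. These two weights have ratio at most $1.01$. Also, acceptance with $Y=y_\chi$ has probability at least $\theta\,\E[Q(\mathcal T)^2]/M\ge\psi$. So in the real trial $\Pr[\text{accept}]\ge\psi-N\eta$, and every attacker has
\[
\Pr[\text{accept and guess }\chi]\le0.503\Pr[\text{accept}]+M^{-2}+2N\eta .
\]

\emph{Privacy of the sender.} Consider a circuit that guesses $y_{1-\chi}$ from the receiver's view. Let $\mathcal L$ be the list of its at most $M$ guesses as $u_{1-\chi}$ varies. Given everything except $y_\chi$, the event $y_\chi=Y\in\mathcal T$ has probability at most $2\theta$. Since $u_{1-\chi}$ is uniform,
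\[
\Pr[\text{accept and guess }y_{1-\chi}]\le M^{-2}+\frac{2\theta}M\Pr[y_{1-\chi}\in\mathcal L].
\]
The list is computed from the views $U$ and independent coins. By the calibration of $p'$, we may replace $y_{1-\chi}$ by a sample $y\sim Q'$ at a cost of $N\eta$. By Hoeffding's inequality and the entropy gap, $Q'(y)\le e^{-N(H+9\beta)}$ except with probability $e^{-\beta^2N}$. Hence
\[
\Pr[\text{accept and guess }y_{1-\chi}]\le M^{-2}+\frac{2\psi}{\omega^2}\big(2e^{-6\beta N}+e^{-\beta^2N}+N\eta\big).
\]

Choose $N$ large and then $\eta$ small. Given acceptance, the error is then at most $10^{-4}$, the bit $\chi$ is guessed with probability at most $0.505$, and $y_{1-\chi}$ is guessed with probability at most $10^{-4}$.

It follows, as in \cite{GL}, that $o_{1-\chi}$ is guessed with probability at most $0.505$. Indeed, evaluate a predictor with success probability $(1+\xi)/2$ on all $2^N$ values of $r_{1-\chi}$, and output each $y$ with probability equal to its squared Fourier coefficient. By Jensen's inequality, this finds $y_{1-\chi}$ with probability at least $\xi^2$. So $\xi\le0.01$.

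\emph{Conclusion.} Repeat until a trial is accepted. After $O(s^N/\psi)$ trials, this has happened except with probability $10^{-3}$. An attack on the repeated protocol gives an attack on one accepted trial, by fixing the earlier trials as advice. The protocol does not use $p'$, and its size is $s^{C}$ with $C$ depending only on $\gamma$. Choose $B_0$ so that all the tests above, built from attackers of size $s^{CA}$, have size at most $s^{B_0}$. Choose $B\ge B_0$ with $s^B\ge s'$. The protocol is then a weak OT against size $s^{CA}$, contradicting Lemma~\ref{lem:attack}.
\end{proof}

Now partition the nodes into $g$ blocks. Each block $b$ draws its data independently of the others, including a uniform sign $\xi_b$. For a set $\mathcal H$ of blocks, let $S_{\mathcal H}=\sum_{b\in\mathcal H}\xi_b$, and let $V_{\mathcal H}$ be the view of all nodes outside $\mathcal H$.

Say that $\mathcal H$ is \emph{$(\theta,\pi,s)$-exposed} if some circuit $f(V_{\mathcal H})$ of size $s$, with values in the unit disk or equal to $\bot$, satisfies
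\[
\Pr[f\ne\bot]\ge\pi,\qquad \E\big[\re(e^{\mathrm i\theta S_{\mathcal H}}\bar f)\,\big|\,f\ne\bot\big]\ge0.9 .
\]
Phases keep all variables bounded, and abstention keeps the required precision constant. So each use of the next lemma costs only a constant power in size.

\begin{lemma}[Splitting]\label{lem:split}
Let $\lambda\ge2$ be an integer and $K=40\lambda^2$. There is a constant $A_1\ge2$ with the following property. Suppose that the protocol, including the sampling of its data, has size at most $s$. Suppose that $\mathcal H$ is $(\theta,\pi,s)$-exposed, with $\pi\ge1/s$. Then in every partition $\mathcal H_1,\dots,\mathcal H_K$ of $\mathcal H$, some part is $(\lambda\theta,\pi/4,s^{A_1})$-exposed.
\end{lemma}
\begin{proof}
Condition on $E=\{f\ne\bot\}$, and let $X_j=e^{\mathrm i\theta S_{\mathcal H_j}}$. By Lemma~\ref{lem:cal}, take predictors $p_j(V_{\mathcal H_j})$ in the unit disk, of a common polynomial size $s'$. We take them $\eta$-calibrated for $X_j$ against a sufficiently large constant power of $s'$.

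For each $j$, form a two-party protocol. One party emulates $\mathcal H_j$, and the other emulates all remaining nodes. All messages go to both parties, and at the end the second party sends $V_{\mathcal H}$. Then $E$ is decided from the transcript. Let $U_j$ be the first party's view. Apply Lemma~\ref{lem:belief} to the rescaled real and imaginary parts of $X_j$. For any prescribed constant $\gamma$ and small enough $\eta$, we obtain circuits $p_j'(U_j)$ in the unit disk with $\E|p_j-p_j'|\le\gamma$. Their size is a power of $s'$ that depends only on $\gamma$, so we may assume that the predictors are calibrated against tests built from them.

In $\E[\bar f\prod_jX_j]$, replace each $X_j$ by $p_j$ in turn. At step $j$, the difference $X_j-p_j$ is multiplied by $\bar f\prod_{l<j}p_l\prod_{l>j}X_l$. Changing each $p_l$ here to $p_l'$ costs at most $2K\gamma$. The multiplier is then a small circuit of $V_{\mathcal H_j}$, because that view contains $V_{\mathcal H}$ and every $U_l$ with $l\ne j$. So the step costs at most $2K\gamma+\eta$. For small $\gamma$ and $\eta$, we get
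\[
\E\prod_j|p_j|\ge0.8 .
\]

The product is therefore at least $1/2$ with probability at least $0.6$. On that event, at least half of the indices have $|p_j|\ge4^{-1/K}\ge1-2/K$. So for some fixed $j$, the event $E'=\{|p_j|\ge1-2/K\}$ has probability at least $0.3$. Put $u=p_j/|p_j|$. Calibration against $\mathbf 1_{E'}\bar u$ gives $\E[\re(X_j\bar u)\mid E']\ge1-3/K$ for small $\eta$. Since $1-\cos\lambda x\le\lambda^2(1-\cos x)$,
\[
\E\big[\re(X_j^\lambda\bar u^\lambda)\,\big|\,E'\big]\ge1-3\lambda^2/K=0.925 .
\]
The new circuit outputs $u^\lambda$ on $E\cap E'$, and $\bot$ otherwise.
\end{proof}

\paragraph{Completing the proof.}
Choose $\lambda$ so that $K=40\lambda^2$ satisfies $K^\alpha\ge40$. Enlarge $A_1$ so that size $s^{A_1}$ also covers the sampling of the data and the arithmetic below. Put $\Lambda_0=A_1$. Let $J\ge0$ be the largest integer with $K^J\le n/h$ and $A_1^{J+1}\le\Lambda$, and set $g=K^J$. Then
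\begin{equation}\label{eq:g}
g=\Omega\big(\min\{n/h,\ \Lambda^{\ln K/\ln A_1}\}\big).
\end{equation}

Partition the nodes into $g$ blocks of at least $h$ nodes each, and let $k=\lfloor1/\epsilon\rfloor$. Block $b$ draws uniform signs $\xi_{b,1},\dots,\xi_{b,d}$. For each coordinate $l$, one designated node of the block holds $k$ copies of $\xi_{b,l}e_l$, where $e_l$ is the $l$-th unit vector. This uses $kd\le m$ records. All other records are $0$. Let $S=\sum_b(\xi_{b,l})_{l\le d}$, and take
\[
\ell(w,z)=-\langle w,z\rangle+\frac\mu2\|w\|^2,\qquad \mu=\frac{100k\sqrt{gd}}{nm}\le100 .
\]
Dividing this loss by $101$ makes it $1$-Lipschitz and changes only constants. Put $\hat S=100\sqrt{gd}\,\hat w$. We claim that every coordinate $l$ satisfies
\begin{equation}\label{eq:sum}
\Pr\big[|\hat S_l-S_l|>\lambda^J/10\big]>0.01 .
\end{equation}

Suppose not, and write $\xi_b=\xi_{b,l}$ and $\theta_0=\frac\pi2\lambda^{-J}$. The circuit $e^{\mathrm i\theta_0\hat S_l}$ shows that the set of all blocks is $(\theta_0,1,s^{A_1})$-exposed, because $0.99\cos(\pi/20)-0.01>0.96$. Apply Lemma~\ref{lem:split} $J$ times, with equal parts. Its condition on the probability holds, since $4^{-J}\ge1/n\ge1/s$. We reach a single block $b$ that is $(\pi/2,4^{-J},s^\Lambda)$-exposed.

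Now $e^{\mathrm i\pi\xi_b/2}=\mathrm i\xi_b$. So the sign of $\operatorname{Im}f$ equals $\xi_b$ with probability at least $0.9$, given $f\ne\bot$. Flipping $\xi_b$ changes $k$ records, and $k\epsilon\le1$. Applying the privacy inequality $k$ times, with block $b$ honest, gives
\[
0.9\Pr[f\ne\bot]\le e\cdot0.1\Pr[f\ne\bot]+ek\delta .
\]
Hence $\delta>\epsilon4^{-J}/5\ge\epsilon/(5n)$. This contradiction proves \eqref{eq:sum}.

Finally, $\E\|S\|^2=gd$. So the unconstrained minimizer $S/(100\sqrt{gd})$ lies in the unit ball except with probability $10^{-4}$. When it does,
\[
F(\hat w)-\min F=\frac{k\,\|\hat S-S\|^2}{200\,nm\sqrt{gd}} .
\]
We have $k\ge1/(2\epsilon)$ and $\lambda^{2J}=g\,40^{-J}\ge g^{1-\alpha}$. By \eqref{eq:sum}, the excess risk is therefore
\[
\Omega\Big(\frac{k\,d\,\lambda^{2J}}{nm\sqrt{gd}}\Big)=\Omega\Big(g^{1/2-\alpha}\,\frac{\sqrt d}{\epsilon nm}\Big).
\]
Together with \eqref{eq:g}, this proves the theorem. \qed

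\end{document}
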